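# One Byzantine Link Makes Multi-Agent Reinforcement Learning Intractable over Jointly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative multi-agent reinforcement learning (MARL) over time-varying graphs under Byzantine edge attacks. Existing methods recover attack-free performance when the graph is sufficiently redundant at every step. We ask whether this can be done efficiently under joint connectivity, where each cut is well connected only once in every window of $B$ steps. Exact learning remains possible, but we prove that one corrupted link per step makes it intractable. For every fixed $k$, we construct a known periodic network of $n$ agents with polynomial period, in which every cut between the rewarded agent and the acting agent has $k$ simultaneous links once per period. On this network, no randomized algorithm does noticeably better than guessing for $2^{\Omega(n^{1/6})}$ steps, even with messages of $2^{\Omega(n^{1/6})}$ bits and unlimited computation. If the schedule is unknown, a bound of $2^{n^{\Omega(1)}}$ holds with $B=3n$ and $k\ge n^{1-\eta}$, for any fixed $\eta>0$. Both bounds are unconditional. Finally, when every cut of the network satisfies the condition, we rule out polynomial-time algorithms unless $\mathrm{NP}=\mathrm{RP}$.

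## I. Introduction

In distributed cooperative MARL, agents with private rewards exchange messages to learn a policy that maximizes their average reward [3]. Corrupted messages can derail this process. With Byzantine agents, resilient methods typically converge only to a neighborhood of the desired limit [4], and exact policy evaluation is impossible in general [5].

Lee and Panagou [1], [2] showed that exactness can be restored when the agents are honest and the adversary corrupts at most $F$ links per step. Their agents compare copies of a message received over two-hop paths. The graph may vary with time, but it must satisfy a redundancy condition at every step.

Without attacks, a condition at every step is unnecessary. The standard assumption is that every cut is crossed at least once in each window of $B$ steps [6], and information then spreads within $nB$ steps. The resilient counterpart asks that every cut have $2F+1$ simultaneous links at least once per window. This suffices for exact learning in finite time (Proposition 1). It is therefore natural to expect an efficient resilient algorithm, perhaps at the price of a larger constant than $2F+1$.

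Earlier work does not settle this question. The threshold $2F+1$ for static networks is due to Dolev [7] for nodes and Pelc [8] for links. For static graphs and constant $F$, short messages and polynomially many rounds suffice against fixed corrupted links [11], and against mobile ones when the topology is known [12]. Network error-correcting codes are efficient, but they need the minimum cut to exceed twice the *total* number of corrupted packets [13]. Joint connectivity does not provide this, since the attacker acts in all $B$ steps. Adversaries restricted to part of a network are known to lower its capacity [14].

For dynamic networks with Byzantine nodes, Maurer, Tixeuil and Défago [9] characterized feasibility using path flooding, and Bonomi, Farina and Tixeuil [10] studied recurrent versions of their condition. Verifying such conditions can be NP-hard, as is approximating a minimum cut over many scenarios [15]. These hardness results concern the recognition of a good network. They leave open the cost of communicating over a network that is promised to be good.

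We show that this cost is superpolynomial for every algorithm. We are not aware of an earlier bound of this kind against a single corrupted link per step.

### Contributions

- We construct an explicit periodic network, with arbitrarily large constant joint connectivity between the rewarded and acting agents, on which one corrupted message per step delays learning by $2^{\Omega(n^{1/6})}$ steps (Theorem 1). The agents know the whole schedule, and no complexity assumption is used.
- For unknown schedules, we show that connectivity $n^{1-\eta}$ within windows of length $3n$ still allows a delay of $2^{n^{\Omega(1)}}$ (Theorem 2).
- When all cuts are jointly well connected, we show that polynomial-time resilient learning implies $\mathrm{NP}=\mathrm{RP}$, even on known periodic schedules (Theorem 3).

Several ingredients are classical. Simulating copies of honest agents goes back to [7], [16]. Our information bound is the one for the index problem [17], and our induction resembles round elimination [18]. Section V uses long codes [19], a list argument in the spirit of [20], and a selection argument as in [21]. The main new ingredient is a recursive attack in which each block of links conceals the attack on the next block, doubling the delay.

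## II. Notation

Logarithms are in base two, and all random variables take finitely many values. We write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Two laws are *$\varepsilon$-close* if their total variation distance is at most $\varepsilon$. Closeness is preserved by taking marginals and by drawing a further variable from a common kernel. By Pinsker's inequality, $\mu$ and $\nu$ are $\sqrt{\mathrm{KL}(\mu\|\nu)}$-close.

If the variables $A[w]$ are independent and $Y$ takes at most $2^\Lambda$ values, then
$$\sum_w I(A[w];Y)\le I(A;Y)\le\Lambda. \tag{1}$$

We call $\Gamma$ *$\varepsilon$-free of $E$ given $\Pi$* if there is a kernel $\nu$ such that the law of $(\Pi,E,\Gamma)$ is $\varepsilon$-close to $\mathbb P(\Pi,E)\,\nu(\Gamma\mid\Pi)$.

## III. Preliminaries

A set $\mathcal V$ of $n$ agents communicates over simple undirected graphs $\mathcal G_t=(\mathcal V,\mathcal E_t)$, $t\ge0$. At step $t$, each agent learns its neighbors and sends each of them a message, possibly a different one to each. The messages are delivered, and the agents then act. As in [1], [3], actions are globally observed and rewards are private. An *$L$-bit algorithm* uses a message alphabet of size at most $2^L$, counting silence as a symbol.

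### A. Objective

Since we prove lower bounds, we use a very simple learning task.

**Definition 1 (Two-action task).** The environment has one state. An agent $d$, the *decider*, chooses $a_t\in\{0,1\}$, and every other agent has a single action. An agent $s\ne d$, the *sensor*, knows a bit $b$ and receives reward $\mathbf 1\{a_t=b\}$. All other rewards are zero, and no other agent knows $b$.

The optimal policy is $a_t=b$, and guessing earns half the optimal reward. This task is an instance of the networked Markov decision process of [1], [3].

### B. Byzantine Edge Attacks and Joint Connectivity

**Definition 2 ($F$-total Byzantine edge attack).** The attacker knows $b$, the algorithm and the graph sequence, and observes all messages and actions. At each step it may alter the messages, in either direction, on at most $F$ links.

**Assumption 1.** All agents follow the algorithm. Their private coins are independent, so they share no secret keys.

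An agent's *view* consists of its initial knowledge and everything it has sent, received and observed. Nobody else sees its coins. We may therefore assume that it draws each output afresh from the conditional law given its view, since this leaves the joint law of all views unchanged. Until Section V, computation and memory are unrestricted.

**Definition 3 (Joint connectivity).** A set $S\subset\mathcal V$ is *$(k,B)$-crossed* if every interval of $B$ steps contains a step at which at least $k$ links have exactly one end in $S$. The sequence $\{\mathcal G_t\}$ is *$(k,B)$-connected* if every $S$ with $s\in S$ and $d\notin S$ is $(k,B)$-crossed. It is *fully $(k,B)$-connected* if every nonempty proper subset of $\mathcal V$ is $(k,B)$-crossed.

Full $(1,B)$-connectivity is the usual assumption of [6]. The following adaptation of the flooding arguments in [7]–[9] shows that our hard instances are solvable.

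**Proposition 1.** *On every $(2F+1,B)$-connected sequence, a deterministic one-bit algorithm determines $b$ at $d$ within $Bn^{2FBn}$ steps, under every $F$-total attack.*

*Proof.* A *hypothesis* is a list of $B$ sets of at most $F$ links each. There are at most $n^{2FB}$ hypotheses. Agent $i$ computes a flag $x_i(w)$ for every word $w$ of at most $n-1$ hypotheses. For the empty word, the flag is $1$ exactly when $i=s$ and $b=1$.

Process the words of length at most $n-2$ in order of length. Each word $w$ gets a window of $B$ steps, during which every agent sends $x_i(w)$ on all its links. For a hypothesis $C$, set $x_i(wC)=1$ if $x_i(w)=1$ or if $i$ received a $1$ at a link and step not listed in $C$. Otherwise set it to $0$. The decider outputs $1$ exactly when $x_d(w)=1$ for all words of length $n-1$.

If $b=0$, start from the empty word and repeatedly append the list of links attacked in the current word's window. All flags along this word are $0$. If $b=1$, follow any word. While the flagged set excludes $d$, some step of the window has $2F+1$ links leaving that set. One of these is neither attacked nor listed, so the set grows. It contains $d$ after $n-1$ letters. ∎

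For a $B$-periodic sequence the condition is also necessary, by the usual argument. Suppose a cut between $s$ and $d$ never has more than $2F$ links. The attacker can then show the decider's side a sensor with bit $0$ on half of those links and a sensor with bit $1$ on the rest, whichever bit is true. It remains to determine the cost of learning.

**Problem 1.** Is there a constant $k$ such that, on $(k,B)$-connected sequences and under a $1$-total attack, the optimal action can be learned with time, message length and computation polynomial in $n$ and $B$?

## IV. Method

We begin with the idea. The sensor and the decider are joined by many long paths. On each path the attacker chooses a link and shows its receiver two versions of everything behind it, at different steps. Locally, the two versions look equally genuine. Doing this at $h$ successive links creates $2^h$ versions, which are too many to forward.

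The agents can identify the genuine version by comparing the attacked locations on different paths. To compare them, however, they must first carry them to a common endpoint. The attacker delays this by running the same attack on links closer to that endpoint. Once the comparison is made, the genuine information must cross those links too, and it is delayed again. Each additional block of $h$ attacked links thus doubles the delay.

### A. The Network

Fix $k\ge3$ and $m\ge1$, and set
$$h=7m,\qquad D_i=2+ih\ \ (0\le i\le m),\qquad D=D_m,\qquad K=4Dk^2 .$$
Join $d$ and $s$ by $K$ internally disjoint paths, indexed by $p\in\mathbb Z_K$, each with $2DK$ links. Thus
$$n=2+K(2DK-1)=\Theta(k^4m^6).$$
The midpoint of a path divides it into a *near half*, containing $d$, and a *far half*, containing $s$. The *depth* of an agent is its distance from the closer of $d$ and $s$.

For $1\le\ell\le D$ and $0\le y<K$, a link between depths $(\ell-1)K+y$ and $(\ell-1)K+y+1$ has *level* $\ell$ and *position* $y$. A *layer* consists of the links of one level in the near halves, or of one level in the far halves. Each of the $2D$ layers is a $K\times K$ array indexed by $(p,y)$.

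**Definition 4 (Lines and scattered sets).** In a layer, the *line* with slope $c\in\{0,1\}$ and offset $z\in\mathbb Z_K$ is
$$\{(p,y):\ y\equiv z+cp \pmod K\}.$$
A *scattered set* consists of $k$ links of one layer, on distinct paths, no two of which lie on a common line.

One period has one step for each line and one for each scattered set, in any fixed order. At that step, $\mathcal E_t$ is exactly that set. Let $B$ be the period.

**Lemma 1.** *The sequence is $(k,B)$-connected, and $B\le n^k$. Each step contains at most one link of each path. Each step other than the step of a given line contains at most one link of that line.*

*Proof.* Given a cut between $s$ and $d$, choose one crossing link on each path. Some layer contains at least $K/(2D)=2k^2$ chosen links. If $k$ of them lie on a line, use the step of that line. Otherwise, repeatedly pick a chosen link of this layer and discard all chosen links sharing a line with it. Each pick removes fewer than $2k$ links, so we obtain a scattered set and use its step.

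Next, $B\le2D(2K+K^{2k})\le(DK^2)^k\le n^k$. The remaining claims follow from Definition 4, since distinct lines of equal slope are disjoint and lines of different slopes share at most one link. ∎

### B. The Recursive Attack

Fix an $L$-bit algorithm and let $b$ be uniform. We describe a random experiment containing many copies of the agents. Lemma 2 will locate an actual attacked execution inside it.

**Folding.** We first fold the network at the midpoints and group the agents into *stations*.

- The *hub*, at depth $0$, runs $d$ and two versions $s^0,s^1$ of the sensor. Version $s^\beta$ holds bit $\beta$.
- For each $p$ and $0<j<DK$, a station at depth $j$ runs the near agent of that depth on path $p$, together with versions $0$ and $1$ of the far agent of that depth.
- For each $p$, the *tip*, at depth $DK$, runs the midpoint agent and holds the bit $b$.

Near agents talk to near agents, and far agents of version $\beta$ talk to those of version $\beta$. A tip connects its midpoint agent to the near neighbor and to the version of the far neighbor named by the tip's bit. It sends silence to the other version.

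We obtain a hub with $K$ *legs*, in which only the tips initially know $b$. A station's view consists of its agents' views, together with its bit if it is a tip. A message between stations has at most $2L$ bits. Every station observes the actions of $d$.

**Splitting.** During the experiment, each leg is a rooted tree of stations. Every station runs the program for its path and depth, on its own view and with fresh randomness. It receives the messages of its parent. A station with one child also receives that child's messages.

A station with two children, labeled $0$ and $1$, sends the same message to both. When the corresponding link is present, it hears child $1$ if the step belongs to a line of slope $1$, and child $0$ otherwise. A level is *split* if the trees branch at links of that level.

**The record.** The attacker maintains a list called the *record*, which is initially empty. *Block $i$* consists of the $h$ levels $D_{i-1}+1,\dots,D_i$. The experiment starts with no level split and runs $\mathrm{Hold}(m)$.

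> **Algorithm 1: $\mathrm{Hold}(i)$.** Levels $1,\dots,D_i$ are unsplit on entry and on exit.
>
> 1. Append to the record the views of all stations of depth less than $D_iK$, including the hub.
> 2. If $i=0$, run one step, append the hub's view, and return.
> 3. Draw a *seed* $\xi=(c,z)$ uniformly from $\{0,1\}^h\times\mathbb Z_K^h$, with coordinates indexed by the levels of block $i$. For each $p$, put $y_p=z+pc \bmod K$.
> 4. For each $p$, let $U_p$ be the subtree of leg $p$ rooted at depth $D_iK$, including its shape and views. Let $\mu_p$ be the conditional law of $U_p$ given the record. Set $A_p[c]=U_p$. For all other $w\in\{0,1\}^h$, draw $A_p[w]$ from $\mu_p$, independently over $p$ and $w$.
> 5. Make leg $p$ branch in two at position $y_{p,\ell}$ of each level $\ell$ of block $i$. Stations of depth less than $D_iK$ inherit the view of the old station at their depth. Let $A_p[w]$ be the subtree rooted at depth $D_iK$ on branch $w$.
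> 6. Run $\mathrm{Hold}(i-1)$.
> 7. On every leg, delete all branches of block $i$ except branch $c$. Append $\xi$ to the record.
> 8. Run $\mathrm{Hold}(i-1)$.

The law $\mu_p$ refers only to the part of the experiment already defined, so the definition is not circular. A call of $\mathrm{Hold}(i)$ lasts $2^i$ steps. Note that the tree built in line 5 carries no mark identifying branch $c$.

### C. Theoretical Analysis

Call a station *real* if it is reached from the hub by taking child $c_\ell$ at every split level $\ell$, using the current seed of that level's block. The *real agents* are $d$, $s^b$, and the near, midpoint and version-$b$ far agents of the real stations.

**Lemma 2.** *The real agents perform an execution of the algorithm with bit $b$ under a $1$-total Byzantine edge attack.*

*Proof.* Lines 5 and 7 leave the views of the real stations unchanged. The attacker sees the views of the real agents, so it can maintain the record and make all other draws of the experiment itself.

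A real agent receives the message of its real neighbor, except when a real station at a split level $\ell$ hears child $1-c_\ell$. Each step lies in one layer. If that layer's level $\ell$ is split, the real branching links form the line $(c_\ell,z_\ell)$ of the layer. At the step of this line, child $c_\ell$ is heard on every leg, and nothing is altered. At any other step, at most one link of the line is present by Lemma 1. Hence at most one message is altered. ∎

We next show that the record learns almost nothing during a call. Consider any call of $\mathrm{Hold}(i)$ and use the following notation:

- $\Pi$ is the record after line 1.
- $E$ is the entire history of the experiment up to that moment, including $b$, all trees and all seeds. It determines $\Pi$.
- $\Gamma$ is everything appended during the rest of the call.

For $i\ge1$, let $E'=(E,\xi,(A_p)_p)$ and let $\Gamma_1$ be what is appended in line 6. Let $Y_p$ consist of the views, after line 6, of the stations of leg $p$ with depth strictly between $0$ and $D_{i-1}K$. Write $Y=(Y_p)_p$, and put
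$$\Lambda=2^{m+3}L,\qquad \delta=\sqrt{K\Lambda\,2^{-h}} .$$

**Lemma 3.** *Given $(E',\Gamma_1)$, the variables $Y_p$ are independent, and the law of $Y_p$ has the form $\kappa_p(\cdot\mid\Pi,\Gamma_1,y_p,A_p)$. For fixed $(\Pi,\Gamma_1)$, all these laws of $Y_p$ are supported on a common set of size at most $2^\Lambda$.*

*Proof.* The tree of leg $p$ after line 5 is a function of $(\Pi,y_p,A_p)$. Neither $c$ nor the seed of any outer block is consulted in line 6. Let $\tau_p$ list all draws made on leg $p$ in line 6, namely the messages of its stations and the subtrees sampled by inner calls.

Fix a value $\gamma$ of $\Gamma_1$. Together with $\Pi$, it determines the hub's messages and actions, every inner seed, and every intermediate record. In particular, it determines every sampling law used by an inner call. Multiplying the probabilities of the successive draws gives
$$\mathbb P\big(\Gamma_1=\gamma,(\tau_p)_p\mid E'\big)=g(\Pi,\gamma)\prod_p f_p(\Pi,\gamma,y_p,A_p,\tau_p).$$
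Here $g$ collects the probabilities of the hub's draws and of the inner seeds. The factor $f_p$ collects the probabilities of the draws on leg $p$, times the indicator that this leg's recorded views and messages to the hub agree with $\gamma$. Since $Y_p$ is a function of the arguments of $f_p$, normalizing proves the first claim.

Given $(\Pi,\Gamma_1)$, the initial views and the actions are fixed, so $Y_p$ is determined by the new messages in those views. By Lemma 1, each step adds at most two sent and two received station messages to them. This is at most $8L$ bits per step, over at most $2^{m-1}$ steps. ∎

For arguments of probability zero, define $\kappa_p$ as a point mass in the same set, which we may take to be nonempty.

**Lemma 4.** *In every call of $\mathrm{Hold}(i)$, $\Gamma$ is $(2^i-1)\delta$-free of $E$ given $\Pi$.*

*Proof.* For $i=0$, the record contains the views of the hub and of its neighboring stations. These determine the law of the hub's next view, so $\Gamma$ is independent of $E$ given $\Pi$.

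Let $i\ge1$ and put $\varepsilon=(2^{i-1}-1)\delta$. The induction step has three parts.

**Part 1 (first half).** Line 1 of the first inner call appends only views already contained in $\Pi$. The history at that moment is $E'$. By induction, there is a kernel $\nu_1$ such that the law of $(E',\Gamma_1)$ is $\varepsilon$-close to $\mathbb P(E')\nu_1(\Gamma_1\mid\Pi)$.

Define a law $\mathbb Q$ by drawing $E'$ as in the experiment, then $\Gamma_1$ from $\nu_1$, and then the $Y_p$ independently from the kernels $\kappa_p$. By Lemma 3, the true law of $(E',\Gamma_1,Y)$ is $\varepsilon$-close to $\mathbb Q$.

**Part 2 (little information crosses block $i$).** Work under $\mathbb Q$ and condition on $(\Pi,\Gamma_1)$. Then $U_p$ has law $\mu_p$, and $\xi$ is uniform and independent of $E$. Since $z$ is uniform, $y_p=z+pc$ is independent of $c$ for each single $p$. Thus $y_p$, $c$ and $U_p$ are mutually independent.

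For fixed $p$ and $y$, consider an auxiliary experiment. Draw all $2^h$ entries of an array $A$ independently from $\mu_p$, and draw $\tilde Y$ from $\kappa_p(\cdot\mid\Pi,\Gamma_1,y,A)$. Let $\bar\kappa_{p,y}$ be the law of $\tilde Y$, and let $\kappa^{w,u}_{p,y}$ be its law given $A[w]=u$. By (1),
$$2^{-h}\sum_w\mathbb E_{u\sim\mu_p}\,\mathrm{KL}\big(\kappa^{w,u}_{p,y}\,\big\|\,\bar\kappa_{p,y}\big)=2^{-h}\sum_w I(A[w];\tilde Y)\le\Lambda2^{-h}. \tag{2}$$

Given also $(E,\xi)$, the sampled entries of the arrays $A_p$ are independent. Hence the $Y_p$ are independent with laws $\kappa^{c,U_p}_{p,y_p}$. Relative entropy is additive over products. Using (2) and the independence of $y_p$, $c$ and $U_p$, we get
$$\mathbb E\,\mathrm{KL}\Big(\bigotimes_p\kappa^{c,U_p}_{p,y_p}\,\Big\|\,\bigotimes_p\bar\kappa_{p,y_p}\Big)\le K\Lambda2^{-h}=\delta^2 .$$

Now average over $(\Pi,\Gamma_1)$ and apply Pinsker's inequality. The $\mathbb Q$-law of $(E,\Gamma_1,\xi,Y)$ is $\delta$-close to the law in which each $Y_p$ is drawn from $\bar\kappa_{p,y_p}$ instead. In the latter law, $(\Gamma_1,\xi,Y)$ depends on $E$ only through $\Pi$. With Part 1, we conclude that in the true experiment
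$$(\Gamma_1,\xi,Y)\ \text{ is }(\varepsilon+\delta)\text{-free of }E\text{ given }\Pi. \tag{3}$$

**Part 3 (second half).** After line 1 of the second inner call, the record is equivalent to $(\Pi,\Gamma_1,\xi,Y)$, and the history contains $E$. Let $\Gamma_2$ be the rest of the record produced by that call. By induction, drawing $\Gamma_2$ from a suitable kernel $\nu_2(\cdot\mid\Pi,\Gamma_1,\xi,Y)$ changes the law of $(E,\Gamma_1,\xi,Y,\Gamma_2)$ by at most $\varepsilon$.

Applying the same kernel to both laws in (3) shows that $\Gamma$ is $(2\varepsilon+\delta)$-free of $E$ given $\Pi$. Finally, $2\varepsilon+\delta=(2^i-1)\delta$. ∎

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold and fix $k\ge3$. For every sufficiently large $m$, the periodic sequence of Section IV-A has $n=\Theta(k^4m^6)$ agents and is $(k,B)$-connected with $B\le n^k$. For every randomized $2^m$-bit algorithm, even one designed for this sequence, there is a $1$-total Byzantine edge attack under which, for uniform $b$,*
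$$\mathbb P(a_t=b)\le\tfrac12+2^{-m}\qquad\text{for all }0\le t<2^m. \tag{4}$$

*Proof.* The properties of the network are given by Lemma 1. Take $m$ large enough that $8K\le2^m$, and use the attack of Lemma 2. In the outermost call, $\Pi$ is deterministic, because it contains only initial views and excludes the tips. The history $E$ contains $b$, and $\Gamma$ determines $a_t$ for all $t<2^m$. With $L=2^m$ and $h=7m$,
$$2^m\delta=\sqrt{8K\,2^{-3m}}\le2^{-m}.$$
By Lemma 4, the law of $(b,a_t)$ is $2^{-m}$-close to one in which $a_t$ is independent of $b$. This gives (4). ∎

Theorem 1 answers Problem 1 in the negative. Without an attack, flooding finds the optimal action on this network within $nB$ steps. With one altered message per step, the team earns essentially the reward of guessing for $2^{\Omega(n^{1/6})}$ steps.

If the agents do not know the schedule, the attacked positions can be hidden in the timing of the links. This allows much higher connectivity and much shorter windows.

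**Theorem 2.** *Let Assumption 1 hold, and let $m,k\ge1$ satisfy $16(7m^2+2)k\le2^m$. There is a random graph sequence on $n=\Theta(km^4)$ agents, independent of $b$ and of the algorithm, that is always $(k,3n)$-connected and has the following property. For every randomized $2^m$-bit algorithm, some $1$-total attack enforces (4).*

*Proof.* Keep $h$, $D_i$ and $D$, and take $K=2Dk$. Let each level consist of one link per half-path, so that $n=2+K(2D-1)$. Divide time into *frames* of $2K$ steps, named by the pairs $(c',z')\in\{0,1\}\times\mathbb Z_K$. The frames are assigned to the $2D$ layers cyclically, and only the assigned layer has links present.

Each link carries a label $y\in\mathbb Z_K$. In a frame of its layer, a link of path $p$ is present exactly at the steps $(0,y)$ and $(1,y-p)$. Links of unsplit levels have label $0$.

Run Algorithm 1 with three changes:

- Depth $D_iK$ becomes $D_i$.
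- Line 2 runs one frame.
- In line 5, leg $p$ branches at the only link of level $\ell$, and all copies of that link receive the label $y_{p,\ell}$. Labels are stored as part of the tree. A branching station hears child $c'$ at step $(c',z')$.

The graph sequence is given by the labels on the real branches. It depends only on the seeds. After the experiment ends, all labels are $0$.

At a split level with seed coordinates $(c_\ell,z_\ell)$, all $K$ links of the layer are present at step $(c_\ell,z_\ell)$, where nothing is altered. At every other step of the frame, at most one is present. So Lemma 2 holds. At an unsplit level, all $K$ links are present at step $(0,0)$. Every cut between $s$ and $d$ contains at least $K/(2D)=k$ links of some layer, and every interval of $4DK+2K\le3n$ steps contains a complete frame of that layer. This proves connectivity.

The factorization in Lemma 3 is unchanged, since each tree determines its own link activity. The neighbor sets appearing in $Y_p$ depend only on inner seeds, which are in $\Gamma_1$. A frame adds at most $16L$ bits to $Y_p$, and $16L\cdot2^{m-1}=\Lambda$.

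The base case of Lemma 4 also holds. During a frame, either the hub has no neighbors, or the hub and the stations of depth one communicate only among themselves. The induction step and the final computation are unchanged, since $8K\le2^m$. ∎

Taking $k=m^j$ for a fixed $j$ gives connectivity $k=\Theta(n^{1-4/(j+4)})$ and delay $2^{\Omega(n^{1/(j+4)})}$.

**Remark 1.** In [1], a step has two communication rounds, and the budget counts altered transmissions over both rounds. The proof of Theorem 1 is unchanged if every graph is repeated twice and each round is counted as a step. It therefore covers that model with $F=2$ and any constant $k$.

**Remark 2.** The attacker above is computationally unbounded, as is usual for Byzantine models without cryptography. Assumption 1 cannot be dropped, because a secret shared by $s$ and $d$ would let $d$ authenticate a flooded message.

## V. Fully Jointly Connected Network Graphs

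In Section IV, only the cuts between $s$ and $d$ are well connected. One may hope that requiring this of every cut restores efficiency. We show that a computational obstacle remains. We first construct a network whose poorly connected cuts encode satisfying assignments, and then turn any efficient learner into an algorithm for finding them.

Fix $k\ge3$. Let $\varphi$ be a CNF formula on $N\ge4k$ variables with at most three literals per clause. For a set $J$ of variables, let $\Omega_J\subseteq\{0,1\}^J$ consist of the assignments satisfying every clause whose variables all lie in $J$.

The agents of the network $\mathcal H_\varphi$ are the functions $f:\{0,1\}^N\to\{0,1\}$ that depend on at most $4k$ variables. The sensor is the constant $1$ and the decider is the constant $0$. The functions depending only on $J$ form a hypercube $\mathcal C_J$. Two of them are joined in *direction* $\omega\in\{0,1\}^J$ if their tables on $\{0,1\}^J$ differ only at $\omega$.

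**Definition 5 (Test).** A *test* is a set of $k$ links of one cube $\mathcal C_J$ with $|J|=4k$, containing at most one link in each direction $\omega\in\Omega_J$. Directions outside $\Omega_J$ may repeat.

One period of $\mathcal H_\varphi$ has one step for each test. For fixed $k$, it can be written down in time polynomial in $N$. If $x$ satisfies $\varphi$, the links of $\mathcal C_J$ crossing the cut $\{f:f(x)=1\}$ are exactly those in direction $x|_J\in\Omega_J$. Hence
$$\text{every test has at most one link crossing }\{f:f(x)=1\}. \tag{5}$$

Call a two-coloring $\chi$ of the agents *light* if no test consists entirely of bichromatic links. The next lemma is a converse to (5).

**Lemma 5.** *Let $\chi$ be light. If $\varphi$ is unsatisfiable, then $\chi$ is constant. If $\varphi$ has exactly one satisfying assignment $x^*$, then $\chi(f)=\chi(s)$ when $f(x^*)=1$, and $\chi(f)=\chi(d)$ otherwise.*

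*Proof.* For $|J|\le4k$, let $R(J)$ be the set of directions in which $\mathcal C_J$ has a bichromatic link. On $\mathcal C_J$, the color of $f$ depends only on the values of $f$ at the points of $R(J)$.

**Part 1 (restriction).** Let $J\subseteq J'$. Every $\omega\in R(J)$ has an extension in $R(J')$. Indeed, flipping a function at $\omega$ amounts to flipping it at the extensions of $\omega$ one at a time, and one of these flips must change the color.

Conversely, suppose that the points of $R(J')$ have distinct restrictions to $J$. Then the functions in $\mathcal C_J$ realize every pattern of values on $R(J')$, and flipping at one restriction changes only the corresponding value. So each of these restrictions belongs to $R(J)$.

**Part 2 (short lists).** Let $|J|=4k$. Any $k$ links in distinct directions form a test, so $|R(J)|\le k-1$. Suppose that $\omega\in R(J)\setminus\Omega_J$. Take a bichromatic link in direction $\omega$ and vary the values outside $R(J)$. This gives at least $2^{2^{4k}-k}\ge k$ bichromatic links in direction $\omega$, and any $k$ of them form a test. This contradicts lightness. With Part 1, we obtain
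$$|R(J)|\le k-1\quad\text{and}\quad R(J)\subseteq\Omega_J\qquad\text{whenever }|J|\le4k .$$

**Part 3 (extension to a solution).** We claim that if $|J_0|\le k-1$, every $\omega_0\in R(J_0)$ extends to a satisfying assignment. Start with $J=J_0$. While some set $X$ of at most three variables satisfies $|R(J\cup X)|>|R(J)|$, replace $J$ by $J\cup X$. This happens at most $k-2$ times, so every set considered has size at most $4k$.

When the process stops, Part 1 shows that restriction is a bijection from $R(J\cup X)$ to $R(J)$ for every $|X|\le3$. Extend $\omega_0$ to $\omega\in R(J)$, and let $\omega_X$ be the unique extension of $\omega$ in $R(J\cup X)$. Define $x_j$ as the value of $\omega_{\{j\}}$ at $j$.

If $j\in X$, then $\omega_{\{j\}}$ has an extension in $R(J\cup X)$, which must be $\omega_X$. Thus $x$ agrees with $\omega_X$ on $X$. Taking $X$ to be the variables of a clause, Part 2 shows that $x$ satisfies that clause. Also $x$ extends $\omega$, which proves the claim.

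**Part 4 (conclusion).** Let $|J|=4k$, $\omega\in R(J)$ and $j\in J$. At most $k-2$ variables suffice to distinguish the points of $R(J)$, since each added variable can be chosen to split a class. Adding $j$ gives a set $J_0\subseteq J$ of size at most $k-1$. By Parts 1 and 3, $\omega|_{J_0}$ extends to a satisfying assignment.

If $\varphi$ is unsatisfiable, every $R(J)$ is therefore empty. If $x^*$ is the only solution, then $\omega_j=x^*_j$ for every $j\in J$, so $R(J)\subseteq\{x^*|_J\}$. Every agent lies in a cube with $|J|=4k$, and every cube contains $s$ and $d$. The lemma follows. ∎

We use the theorem of Valiant and Vazirani [22] in the following form. If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every 3-CNF formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

**Theorem 3.** *Let Assumption 1 hold and fix $k\ge3$. Suppose there are a randomized algorithm and a polynomial $T$ with the following property. Given one period of any $B$-periodic, fully $(k,B)$-connected sequence, each agent computes for at most $T(n+B)$ time per step, and*
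$$\mathbb P\big(a_{T(n+B)}=b\big)\ge\tfrac23$$
*for both values of $b$ and every $1$-total Byzantine edge attack. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Let $\psi$ have exactly one satisfying assignment $x^*$, and fix a variable $j$. Put $\varphi_\beta=\psi\wedge(x_j\ne\beta)$ for $\beta\in\{0,1\}$, and let $b=x^*_j$. Then $\varphi_b$ is unsatisfiable, while $\varphi_{1-b}$ has the unique solution $x^*$. We show how to compute $b$.

**Part 1 (network).** Glue $\mathcal H_{\varphi_0}$ and $\mathcal H_{\varphi_1}$ at $s$ and at $d$, and concatenate their periods. Write $\mathcal V_\beta$ for the agents of $\mathcal H_{\varphi_\beta}$ other than $s$ and $d$.

Suppose a two-coloring never has $k$ bichromatic links at one step. By Lemma 5 it is constant on $\mathcal H_{\varphi_b}$, so $\chi(s)=\chi(d)$. By Lemma 5 again, it is constant on $\mathcal H_{\varphi_{1-b}}$. Hence the glued sequence is fully $(k,B)$-connected.

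**Part 2 (simulation).** Run the algorithm on a system with one decider and two sensors $s^0,s^1$, where $s^\beta$ holds bit $\beta$. For each $\beta$, the system contains:

- a *front copy* of $\mathcal V_\beta$, attached to $d$ and $s^\beta$;
- a *back copy* of $\mathcal V_\beta$, attached to $s^{1-\beta}$ and to a silent dummy in place of $d$.

Every agent is given the glued schedule and observes the actions of $d$. Each agent has exactly one copy of each of its neighbors. We can simulate this system through step $T(n+B)$ in polynomial time without knowing $x^*$.

**Part 3 (the simulation is an attack).** Let $Z=\{f\in\mathcal V_{1-b}:f(x^*)=1\}$. Declare the following agents real: $d$, $s^b$, the front copies of $\mathcal V_b$ and of $\mathcal V_{1-b}\setminus Z$, and the back copy of $Z$. This selects one copy of each agent.

Real neighbors communicate directly, except across the links of $\mathcal H_{\varphi_{1-b}}$ that leave $Z\cup\{s\}$. By (5), at most one such link is present at each step. An attacker who knows $x^*$ can simulate all remaining agents and substitute their messages on that link. Thus the real agents perform an execution with bit $b$ under a $1$-total attack.

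The simulated decider therefore outputs $x^*_j$ with probability at least $2/3$. Taking the majority of $O(\log N)$ runs for each $j$ recovers $x^*$ with probability at least $1/2$. By [22], $\mathrm{NP}=\mathrm{RP}$. ∎

The attacker in Theorem 3 runs in polynomial time given $x^*$, and the only messages it reads are those on the link it corrupts. The learner is never asked to verify connectivity, since every network used in the reduction satisfies it.

## VI. Conclusion

We studied the cost of exact resilient MARL over jointly connected networks. The natural cut condition makes learning possible, but a single corrupted link per step can force $2^{n^{\Omega(1)}}$ steps, for any constant redundancy and even on a known periodic schedule. Imposing the condition on all cuts still does not permit polynomial-time learning unless $\mathrm{NP}=\mathrm{RP}$. Efficient methods therefore need more than joint connectivity, such as the locally checkable redundancy of [1] or message authentication.

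We have not determined the optimal exponent in Theorem 1. It also remains open whether an unconditional superpolynomial bound holds under full joint connectivity.
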